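# Nonconvergence of stochastic approximation with safeguarded SR1 directions, and the sample size that repairs it

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic approximation (SA) with symmetric rank-one (SR1) directions and a fixed sample size is one of the methods implemented by Krejić, Lužanin, Ovcin and Stojkovska. We construct examples, in every dimension $n\ge2$, on which it converges to the solution with probability zero for every deterministic gain sequence with divergent sum. The objective is $\|x\|^2/2$, the gradient noise at the solution is isotropic, and the sample Hessians are within ten percent of the identity. The parameter of the SR1 safeguard may be any $r\in(0,1/(20n)]$.

With the textbook safeguard, arbitrarily small Hessian noise causes the failure. With the safeguard of Krejić et al., the critical noise amplitude in the nuclear norm lies between $r/8$ and $4r$. Suppose that the noise fills the ball of radius $4r$, the additive gradient noise is Gaussian, and the gains decay like $k^{-\alpha}$ with $1/2<\alpha<1$. Then, for that safeguard and nondecreasing sample sizes, $\log k$ is the exact order of growth needed for almost sure convergence.

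**Key words.** stochastic approximation, noisy function, quasi-Newton methods, SR1 update, sample size, lower bounds

**AMS subject classification.** 90C15, 62L20, 65K05, 90C53

## 1 Introduction

This paper examines how far the convergence of stochastic approximation extends to quasi-Newton directions for the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where the gradient is observed through averages of noisy samples. The SA method of Robbins and Monro [13] takes $x_{k+1}=x_k-a_kG_k$, where $G_k$ is the noisy gradient and

$$a_k>0,\qquad \sum_k a_k=\infty,\qquad \sum_k a_k^2<\infty.\tag{2}$$

Krejić, Lužanin, Ovcin and Stojkovska [8] replace $-G_k$ by a general direction $d_k$ and precede the SA steps by a line search phase. They prove almost sure convergence with a fixed sample size, under assumptions on $d_k$ that include $\|d_k\|\le c_3\|G_k\|$. Their implementation uses BFGS and SR1 directions, for which these assumptions are not verified. It takes two precautions against noise. Gradient differences are computed on a common sample, as in [15], and an update is skipped if its denominator is too small relative to a parameter $r$. We ask whether these precautions make the SR1 method convergent for some choice of gains.

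The available positive results rest on eigenvalue bounds. Sunehag et al. [16] prove almost sure convergence for scaling matrices that depend only on the past and have spectra in a fixed compact subset of $(0,\infty)$. For limited memory BFGS such bounds follow from bounds on the sample Hessians [4, 11], while in [10] they are enforced by regularization. For SR1, Conn, Gould and Toint [6] analyze the matrices when gradients are exact, and Berahas et al. [2] use randomly sampled secant pairs within a trust region.

On the negative side, [10] reports erratic numerical behavior of unregularized stochastic BFGS. An example in [7] shows that an unregularized stochastic Newton method need not converge in quadratic mean. We know of no published result that decides the convergence of SA with SR1 directions.

We consider $f(x)=\|x\|^2/2$ with $n\ge2$ and $0<r\le1/(20n)$. The sample Hessians are $I+W$, where $W$ is centered and small, and its density is bounded below near zero. The additive gradient noise is isotropic. Under these assumptions, stated precisely as N1–N3 below, and for deterministic gains and sample sizes, we prove the following.

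* For every fixed sample size there is a ball around the solution that the iterates almost surely leave infinitely often, whenever $\sum a_k=\infty$. The ball does not depend on the gains. With the textbook safeguard this holds however small $W$ is. With the safeguard of [8] it holds if $W$ fills the nuclear norm ball of radius $4r$.
* With the safeguard of [8], the method converges almost surely under (2) if $W$ stays in the ball of radius $r/8$. This locates the critical amplitude within an absolute factor.
* With that safeguard, let $W$ fill the ball of radius $4r$, let the additive noise be Gaussian, and let the gains be polynomial with exponent in $(1/2,1)$. Then a nondecreasing sample size below $c\log k$ fails, and one above $C\log k$ succeeds.

The failure is caused by nearly singular matrices, which produce a step of length at least one with probability at least of order $a_k$. The condition $\sum a_k=\infty$ then forces infinitely many such steps. The main difficulty is that the method chooses its own secant directions. When the inverse matrix is close to rank one, almost all steps are nearly parallel and this probability estimate is lost. We must show that the method returns from such states often enough.

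Section 2 describes the noise and the safeguards, and Section 3 states the algorithm. The lower bounds are proved in Section 4 and the matching convergence results in Section 5.

## 2 SA and SR1 in stochastic environment

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the nuclear norm, which is the sum of the singular values. Throughout,

$$n\ge2,\qquad 0<r\le\frac1{20n}.$$

Let $f(x)=\frac12x^TQx$, so that $x^*=0$. We take $Q=I$ everywhere except in Theorem 5.1. One observation is the function $\frac12x^T(Q+W)x+\zeta^Tx$. At iteration $k$ we average $p_k$ fresh independent observations and obtain

$$G_k=A_kx_k+\zeta_k,\qquad A_k=Q+W_k.\tag{3}$$

The samples drawn before iteration $k$ generate the $\sigma$-algebra $\mathcal F_k$. The sequences $\{a_k\}$ and $\{p_k\}$ are positive and deterministic.

On a common sample with Hessian $A$, the gradient difference along a step $\delta$ is $A\delta$. The SR1 update of a symmetric matrix $B$ therefore depends only on the unit vector $s=\delta/\|\delta\|$:

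$$B^+=B+\frac{qq^T}{q^Ts},\qquad q=(A-B)s.\tag{4}$$

The update is *accepted* if the chosen one of the following tests holds. Otherwise it is skipped and $B^+=B$.

**T1** $\;|q^Ts|\ge r\|Bs\|$.

**T2** $\;|q^Ts|\ge r\|q\|$ and $q\ne0$.

The test T1 is that of [8], and T2 is the textbook one [6, 12]. Put $\omega=1/10$ under T1 and $\omega=1/(10n)$ under T2. The following assumptions are in force from now on.

**N1** $W$ is a symmetric random matrix with a density, $EW=0$ and $\|W\|\le\omega$.

**N2** For some $\epsilon>0$, the density of $W$ is bounded away from zero on $\{\|W\|_*\le\epsilon\}$.

**N3** $\zeta$ is independent of $W$, has finite variance, and has a bounded, continuous, spherically symmetric density.

For example, $W$ may be uniform on $\{\|W\|\le\omega\}$. Then $\epsilon=\omega$, so that $\epsilon\ge4r$ under T1. The vector $\zeta$ may be Gaussian or bounded. The average of $p$ copies of $\zeta$ again satisfies N3, and we denote its density by $\varphi_p$.

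These problems satisfy the assumptions A1–A3 and A6 of [8]. If $\zeta$ is bounded, they also satisfy A7 on bounded domains. In particular, SA with the negative gradient converges on them under (2).

## 3 Stochastic SR1 algorithm

With T1 and constant $p_k$, the following algorithm is the method SA-SR1 of [8] without its termination tests. It is also the second phase of the method LS-SR1 of [8].

**Algorithm SA-SR1**

Input: $x_0\in\mathbb R^n$, a nonsingular symmetric $B_0$, $\{a_k\}$, $\{p_k\}$, and one of the tests. Set $k=0$.

**Step 1** Compute $G_k$ by (3) and put $d_k=-B_k^{-1}G_k$.

**Step 2** Put $x_{k+1}=x_k+a_kd_k$.

**Step 3** Apply the test with $B=B_k$, $A=A_k$ and $s=d_k/\|d_k\|$. Let $B_{k+1}$ be the resulting matrix $B^+$.

**Step 4** Increase $k$ by one and return to Step 1.

An accepted update satisfies

$$(q^Ts)\det B^+=s^T(AB^{-1}A-A)s\,\det B.\tag{5}$$

For fixed $s$ the right side is a nonzero polynomial in $A$. Since $(G_k,A_k)$ has a density given $\mathcal F_k$, all $B_k$ are nonsingular a.s., and the algorithm is well defined.

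The initial pair $(x_0,B_0)$ is arbitrary, so our results also apply after a finite line search phase. Moreover, Step 3 does not depend on the sign of $d_k$. The results of Section 4 thus remain true, with the same proofs, if $d_k$ is reversed whenever $G_k^Td_k>0$, as the descent condition of [8] would require.

## 4 Nonconvergence results

We combine a recurrence estimate with a controllability argument, a scheme familiar from the theory of Markov chains [9]. Two classical facts are needed.

**Theorem 4.1** *(a) [14] Let $V_k,X_k,Y_k\ge0$ be $\mathcal F_k$-measurable, with $E[V_{k+1}|\mathcal F_k]\le V_k+X_k-Y_k$. Then $\sum Y_k<\infty$ a.s. on $\{\sum X_k<\infty\}$.*

*(b) (Lévy; see [17]) Let $J_k\in\mathcal F_{k+1}$. Almost surely, infinitely many $J_k$ occur if and only if $\sum P(J_k|\mathcal F_k)=\infty$.*

Splitting the indices into residue classes extends (b) to events $J_k\in\mathcal F_{k+m+1}$ with $m$ fixed.

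Let $\beta(B)$ be the second smallest singular value of $B$. It equals the least norm of a restriction of $B$ to a plane, and it is 1-Lipschitz in $B$. A large value means that $B^{-1}$ is close to a matrix of rank one.

A unit vector $v$ is an *anchor* of $B$ if $\|Bv-v\|\le\omega$. After an accepted update $B^+s=As$, and we take $s$ as the new anchor. After a skipped update we keep the old one. An accepted update is *short* if $\|q\|\le2/r$, and *long* otherwise. Put $C_1=6/r^2$.

**Lemma 4.2** *Let $\|A-I\|\le\omega$ and let the update be accepted.*

*(a) $\|q\|\le3|q^Ts|/r$ and $\beta(B^+)\le4(1+\beta(B))/r$. Under T1 we also have $|q^Ts|\ge0.8r$.*

*(b) If the update is short, then $\|B^+-B\|\le C_1$.*

*(c) If it is long and $B$ has an anchor, then $\beta(B^+)\le C_1$.*

**Proof.** Under T1, $|q^Ts|\ge r\|Bs\|\ge r(0.9-|q^Ts|)$. Hence $|q^Ts|\ge0.8r$ and $\|q\|\le1.1+\|Bs\|\le3|q^Ts|/r$. Under T2 the bound on $\|q\|$ is immediate. It gives (b), and also the following estimate, which goes back to [6]:

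$$\|(B^+-B)w\|=\frac{\|q\|\,|s^T(A-B)w|}{|q^Ts|}\le\frac3r\|(A-B)w\|.\tag{6}$$

Applying (6) on a plane that attains $\beta(B)$ completes (a).

For (c), write $s=v\cos\phi+u\sin\phi$, with $u\perp v$ a unit vector and $\sin\phi\ge0$. Then

$$|q^Ts|\le\|(A-B)v\|+\|q\|\sin\phi.\tag{7}$$

Since $\|(A-B)v\|\le0.2$ and $\|q\|>2/r$, we get $\sin\phi\ge r/3-r/10\ge r/5$. Now $\|B^+s\|\le1.1$, and (6) gives $\|B^+v\|\le1.1+0.6/r\le1/r$. The norm of $B^+$ on the span of $u,v$ is therefore at most $1/r+(5/r)(1.1+1/r)\le C_1$. ∎

So a large $\beta$ can grow only through short updates, and one long update resets it. Short updates turn out to increase $\beta$ at most linearly, while a long update has probability at least of order $1/\beta$. The return time therefore depends on the constants in these two estimates, which we now compute.

Let $(Z_0,Z)$ be standard normal in $\mathbb R\times\mathbb R^{n-1}$, and put

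$$t=Z/Z_0,\qquad \Gamma=\sqrt{\frac2\pi}\,\frac{E\|Z\|}{r(n-1)}.$$

**Lemma 4.3** *(a) $E(1+\|t\|^2)^{-1/2}=r\Gamma\ge1/n$.*

*(b) If $\|e\|\le1$ and $T>0$, then $E[(e^Tt)^2;\|t\|\le T]\le r\Gamma\,T\,P(\|t\|\le T)$.*

*(c) If $M$ is symmetric and $\|M\|=1$, then $E|Z^TMZ|\ge0.85$.*

**Proof.** (a) The variable $X=(1+\|t\|^2)^{-1/2}=|Z_0|/\|(Z_0,Z)\|$ is independent of its denominator. The formula for the means of chi distributions gives $E\|(Z_0,Z)\|\,E\|Z\|=n-1$. Hence $EX=r\Gamma$, and $EX\ge EX^2=1/n$.

(b) For $a>0$, integration by parts gives

$$a\int_a^\infty x^{-2}e^{-x^2/2}dx=\int_a^\infty(x-a)e^{-x^2/2}dx\le P(|Z_0|\ge a).$$

The inequality holds because $E[Z_0-a\,|\,Z_0>a]$ decreases in $a$, by log-concavity, and equals $\sqrt{2/\pi}$ at zero. Taking $a=\|Z\|/T$, we obtain

$$E[\|t\|^2;\|t\|\le T\,|\,Z]\le\sqrt{2/\pi}\;T\,\|Z\|\,P(\|t\|\le T\,|\,Z).$$

The last factor decreases in $\|Z\|$, so it is negatively correlated with $\|Z\|$. Take expectations, and divide by $n-1$ using isotropy.

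(c) Diagonalize $M$ and condition on all coordinates except one with eigenvalue $\pm1$. This gives $E|Z^TMZ|\ge\min_mE|Z_0^2-m|$. The minimum is attained at the median $m=z^2$, where $z=0.674\ldots$, and equals $4z\,e^{-z^2/2}/\sqrt{2\pi}=0.857\ldots$ ∎

In the next lemma, $(A,\zeta)$ is a sample average of fixed size $p$. One update is made from $B$ in the direction $B^{-1}G$, where $G=A\xi+\zeta$ and $\xi$ is a fixed vector. We use the following notation.

* $\mathcal L(B)$ is the cone of those $G$ for which the update is long for every $A$ with $\|A-I\|\le\omega$.
* $U=B^+-B$ if the update is short, and $U=0$ otherwise.
* $F_v(c)=P(v^TAv\le c)$. By N1, this is jointly continuous in the unit vector $v$ and in $c$.
* $\Phi=F_v(v^TBv)$, where $v$ is the anchor, and $\Phi^+$ is the same quantity after the update.

**Lemma 4.4** *For each $p$ there are $K>C_1$ and $\rho>0$ with the following property. If $B$ is nonsingular and anchored, $\beta(B)\ge K$ and $\|\xi\|\le\rho$, then*

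$$P(G\in\mathcal L(B))\ge0.7\,\Gamma/\beta(B),\tag{8}$$

*and, with $\Delta=E\Phi^+-\Phi$,*

$$-\Gamma(0.64-1.17\Delta)I\preceq EU\preceq\Gamma(0.64+1.17\Delta)I.\tag{9}$$

**Proof.** It suffices to show that every sequence of data with $\beta(B)\to\infty$ and $\xi\to0$ has a subsequence along which (8) and (9) hold. In an orthonormal basis beginning with $v$, write

$$B=\begin{pmatrix}c&b^T\\b&S+bb^T/c\end{pmatrix},\qquad h=\|S^{-1}\|,\qquad M=S^{-1}/h.$$

Here $|c-1|\le\omega$ and $\|b\|\le\omega$. Since $\|B-\mathrm{diag}(0,S)\|\le2$, we have $h\beta(B)\to1$. Pass to a subsequence on which $v,c,b,M$ converge, and keep these letters for the limits. For $G=(g_0,g)$,

$$B^{-1}G=\big((g_0-b^Tw)/c,\;w\big),\qquad w=hM(g-bg_0/c).\tag{10}$$

*Proof of (8).* Put $g_0=h\gamma$, and fix $\gamma$ and $g\ne0$ such that

$$\frac{|\gamma-b^TMg|}{c}<\frac{|g^TMg|}{r\|g\|}-\|g\|.\tag{11}$$

By (10), $B^{-1}G/h\to\hat s=((\gamma-b^TMg)/c,\,Mg)$. Therefore, uniformly in $A$,

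$$\|Bs\|\to\infty,\qquad\frac{\|q\|}{\|Bs\|}\to1,\qquad\frac{|q^Ts|}{\|Bs\|}\to\frac{|g^TMg|}{\|g\|\|\hat s\|}>r.$$

So $G\in\mathcal L(B)$ eventually, under either test. The density of $G$ at $(h\gamma,g)$ tends to $\varphi_p(0,g)$. Fatou's lemma on the set (11) gives

$$\liminf\frac{P(G\in\mathcal L(B))}{h}\ge2c\int\varphi_p(0,g)\Big(\frac{|g^TMg|}{r\|g\|}-\|g\|\Big)dg.$$

The bracket is homogeneous of degree one. In polar coordinates, the integral is thus the same for all spherically symmetric probability densities on $\mathbb R^n$. Evaluating with the standard normal density and using Lemma 4.3(c), the right side is

$$c\,\Gamma\big(E|Z^TMZ|-r(n-1)\big)\ge0.9\,(0.85-0.05)\,\Gamma=0.72\,\Gamma.$$

*Proof of (9).* Fix $(A,\zeta)$ with $v^T\zeta\ne0$ and write $\zeta/v^T\zeta=v+t$. By N3, $t\in v^\perp$ is independent of $A$ and has the law considered in Lemma 4.3. By (10), after choosing the sign of $s$,

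$$s\to v,\qquad q\to\hat q=Av-c(v+t),\qquad q^Ts\to D=v^TAv-c.$$

Let $\mathcal A$ be the limiting acceptance event. It is $\{|D|\ge rc\|v+t\|\}$ under T1 and $\{|D|\ge r\|\hat q\|\}$ under T2, and equality has probability zero. Since $|D|\le0.2$, Lemma 4.2(a) shows that accepted updates are eventually short. By bounded convergence,

$$EU\to E[\hat q\hat q^T/D;\mathcal A],\qquad\Delta\to\hat\Delta=E[Y-y;\mathcal A],$$

where $y=F_v(c)$, and $Y=F_v(v^TAv)$ is uniform on $[0,1]$.

Almost surely $D$ and $Y-y$ have the same sign. The variables $1_{\{Y>y\}}-(Y-y)$ and $1_{\{Y<y\}}+(Y-y)$ are nonnegative and have mean $1/2$. Integrating them over $\mathcal A$ gives

$$P(\mathcal A,D>0)\le\tfrac12+\hat\Delta,\qquad P(\mathcal A,D<0)\le\tfrac12-\hat\Delta.\tag{12}$$

We claim that, for every unit vector $e$,

$$\frac{E[(e^T\hat q)^2;\mathcal A\,|\,A]}{|D|}\le\Gamma\big(1.17\,P(\mathcal A|A)+0.045\big).\tag{13}$$

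Under T1, given $A$, the event $\mathcal A$ is empty or has the form $\|t\|\le T$ with $T\le|D|/(rc)$. We have $\hat q=(A-cI)v-ct$ and $\|(A-cI)v\|\le0.2$. The cross term vanishes by symmetry. By Lemma 4.3(b), the left side of (13) is at most

$$0.04\,P(\mathcal A|A)/|D|+c\,\Gamma P(\mathcal A|A).$$

On $\mathcal A$ we have $1/|D|\le1/(rc\|v+t\|)$. By Lemma 4.3(a), the first term is at most $0.04\,\Gamma/0.9$, and (13) follows.

Under T2, write $\hat q=Dv-c(t-t_0)$, where $t_0\perp v$ and $\|t_0\|\le\omega/(1-\omega)\le2/(19n)$. The event $\mathcal A$ is $\|t-t_0\|\le T$, again with $T\le|D|/(rc)$. The density of $t$ is proportional to $(1+\|t\|^2)^{-n/2}$, whose logarithm is $(n/2)$-Lipschitz. The densities of $t$ and $t-t_0$ thus differ by a factor of at most $\theta=e^{1/19}$. Comparing them before and after applying Lemma 4.3(b), we bound the left side of (13) by

$$\theta|D|+\theta^2c\,\Gamma P(\mathcal A|A).$$

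Here $c\le1.05$, $|D|\le0.1$ and $\Gamma\ge20$, so (13) holds again.

Integrate (13) over $\{D>0\}$ and over $\{D<0\}$, and use (12). This proves the limiting form of (9) with $0.63$ in place of $0.64$. ∎

Call $\{B_k\}_{k\ge k_0}$ a *$\rho$-confined process* if it is generated by Step 3 with $d_k=-B_k^{-1}G_k$ and $G_k=A_k\xi_k+\zeta_k$, where $\xi_k$ is $\mathcal F_k$-measurable and $\|\xi_k\|\le\rho$. We write $\beta_k=\beta(B_k)$. The gap between $0.64$ and $0.7$ now gives recurrence.

**Lemma 4.5** *Let $p_k=p$, and let $K,\rho$ be as in Lemma 4.4. Every $\rho$-confined process started from a fixed anchored matrix satisfies $\sup_kP(\beta_k>L)\to0$ as $L\to\infty$.*

**Proof.** Put $K'=\max\{\beta_{k_0},K+C_1\}$. Fix $i\ge k_0$, and let $\mathcal E_j$ be the event that $\beta_i\le K'$ and $\beta_i,\dots,\beta_{i+j}\ge K$. The martingales

$$N_j=\sum_{l=i}^{i+j-1}\big(U_l-E[U_l|\mathcal F_l]\big),\qquad N'_j=\sum_{l=i}^{i+j-1}\big(\Phi_{l+1}-E[\Phi_{l+1}|\mathcal F_l]\big)$$

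have bounded increments. On $\mathcal E_j$ none of the $j$ updates is long, by Lemma 4.2(c). Summing (9) therefore gives, on $\mathcal E_j$,

$$\beta_{i+j}\le K'+0.64\,\Gamma j+1.17\,\Gamma(1+|N'_j|)+\|N_j\|.$$

The Azuma–Hoeffding inequality, applied entrywise, yields

$$P(\mathcal E_j,\ \beta_{i+j}>0.65\,\Gamma j)\le Ce^{-j/C}.$$

Here and below $C$ denotes constants independent of $i$ and $j$.

If $K\le\beta_{i+l}\le0.65\,\Gamma l$, then by (8) the next update is long with conditional probability at least $\nu/l$, where $\nu=14/13$. Hence, for $2\le j_0\le j$,

$$P(\mathcal E_j)\le\sum_{l\ge j_0}Ce^{-l/C}+\prod_{l=j_0}^{j-1}\Big(1-\frac\nu l\Big)\le Ce^{-j_0/C}+(j_0/j)^\nu.$$

The choice $j_0=\lceil j^{1/28}\rceil$ gives $P(\mathcal E_j)\le Cj^{-27/26}$.

Finally, suppose that $\beta_k>K'+C_1J$, and let $i$ begin the current run of values at least $K$. By Lemma 4.2, $\beta$ increases by at most $C_1$ per step. Thus $\beta_i\le K'$ and $k-i\ge J$. Summing over $i$ gives $P(\beta_k>K'+C_1J)\le C\sum_{j\ge J}j^{-27/26}$. ∎

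Next we show that a very large direction can be reached from every matrix with bounded $\beta$, despite the safeguard. Fix $0<R_1<R_2$, and call the elements of

$$\mathcal C=\{(G,A):R_1<\|G\|<R_2,\ \|A-I\|_*<3\epsilon/4\}$$

*controls*.

**Lemma 4.6** *Use T2, or use T1 and let $\epsilon\ge4r$. Let the updates be driven by independent controls $(G_j,A_j)$, uniform on $\mathcal C$. There is an integer $m$, and for every $K$ a constant $c_K>0$, such that for all nonsingular $B_0$ with $\beta(B_0)\le K$,*

$$P\big(\|B_m^{-1}G_m\|>1/\eta\big)\ge c_K\,\eta,\qquad0<\eta\le1.$$

*Also, from every nonsingular matrix the first update is accepted with positive probability.*

**Proof.** *Reduction to a compact set.* Let $\delta>0$ be small, and suppose that $B$ has a unit eigenvector $e$ with $\|Be\|\le\delta$. With a positive probability that does not depend on $B$, the control satisfies $|e^TG|\ge\|G\|/2$ and $\|A-I\|\le\delta$. Then $\|Bs\|\le2\delta$ and $\|q-s\|\le3\delta$, so both tests hold. With $P_s=I-ss^T$,

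$$B=P_sBP_s+O(\delta),\qquad B^+=P_sBP_s+ss^T+O(\delta).$$

Up to an error $C_0\delta$, with $C_0$ absolute, this update replaces the smallest singular value by $1$ and keeps the others. Fix $\delta$ so that also $1-C_0n\delta>\delta$. After $j$ consecutive steps of this kind, at least $j$ singular values are at least $1-C_0j\delta$. Hence within $n$ steps all singular values exceed $\delta$. Meanwhile $\beta$ stays below some $K_1=K_1(K)$, by Lemma 4.2(a).

So, with probability bounded below, $H=B^{-1}$ enters within $n$ steps the compact set

$$\mathcal K=\{H=H^T:\ \|H\|\le1/\delta,\ \text{the second largest singular value of }H\text{ is at least }1/K_1\}.$$

*Extension to singular $H$.* Put $u=HG$, $y=Au$ and $w=u-Hy$. The two tests compare $|u^T(y-G)|$ with $r\|u\|\|G\|$ and $r\|u\|\|y-G\|$, respectively. The update is

$$H^+=H+\frac{ww^T}{w^Ty}.\tag{14}$$

These expressions make sense for singular $H$. Call a step *regular* if its test holds strictly and $w^Ty\ne0$. Near a regular step, $H^+$ is a smooth function of $(H,G,A)$.

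Fix $H\in\mathcal K$, with range $V$. Then $\dim V\ge2$. If $G\in V$ and $AV=V$, then (14) is the SR1 update in $V$ of $B=(H|_V)^{-1}$. We can prescribe any direction $s\in V$ by taking $G$ proportional to $Bs$.

*A path to a singular matrix.* Choose $\kappa=1/(2N)$, with $N\ge2$ an integer, such that $\sqrt5\,\kappa<3\epsilon/4$. Under T1 we also require $\kappa>r$. Any $\kappa\in(r,1.3r)$ of this form will do, and one exists because $r\le1/40$.

If $Bs=bs$ and $A=I+(a-1)ss^T$ with $a\ne0,b$, an accepted update replaces the eigenvalue $b$ by $a$. This step is regular under T2, and it is regular under T1 if $|a-b|>r|b|$. For every $b$, one of the values $a=1\pm2\kappa$ gives a regular step. So does every move between distinct elements of $\{1-2\kappa,1,1+2\kappa\}$. Two steps per eigenvalue thus bring $B$ to the identity of $V$. By adding loops of length two or three, we can do this in any prescribed number of steps that is at least $2n+2$.

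Now work in a coordinate plane of $V$ and keep $s=e_1$. Let $A-I$ run cyclically through

$$\begin{pmatrix}-\kappa&\kappa\\\kappa&0\end{pmatrix},\qquad\begin{pmatrix}-2\kappa&0\\0&0\end{pmatrix},\qquad0,$$

whose nuclear norms are at most $\sqrt5\,\kappa$. One cycle acts on $B$ as follows:

$$\begin{pmatrix}1&0\\0&b\end{pmatrix}\to\begin{pmatrix}1-\kappa&\kappa\\\kappa&b-\kappa\end{pmatrix}\to\begin{pmatrix}1-2\kappa&0\\0&b-2\kappa\end{pmatrix}\to\begin{pmatrix}1&0\\0&b-2\kappa\end{pmatrix}.$$

At each step $\|Bs\|\le1$ and $|q^Ts|\ge\max\{\kappa,\|q\|/\sqrt2\}$, so the test holds strictly. Starting from $b=1$, all steps are regular until the second step of cycle $N$, where we stop. In that last step, give $A$ the off-diagonal entry $\theta$. Then

$$\det B^+=(1-2\kappa)(2\theta-\theta^2/\kappa)-\theta^2.$$

We have $w^Ty=-u^T(AHA-A)u$. By (5), the last denominator in (14) therefore has a simple zero at $\theta=0$. Also $w\ne0$ there, since $q\ne0$.

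*Perturbation.* Near this path, the last denominator is a smooth function of the initial matrix and of all the controls. By the implicit function theorem it has a simple zero in $\theta$ for all nearby values of the other variables. Thus $\|H^+\|\ge1/\eta$ on a set of $\theta$ whose measure is at least a constant times $\eta$. By Fubini's theorem, this event has probability at least a constant times $\eta$, uniformly over the nonsingular initial matrices near $H$.

A finite cover makes the estimate uniform on $\mathcal K$, for each path length at least $m_1=2n+3N+1$. Take $m=m_1+n$. Together with the first part of the proof, this gives $P(\|B_m^{-1}\|\ge1/\eta)\ge c\eta$ for some $c>0$. With fixed positive probability, $G_m$ has a component of size at least $R_1/2$ along a leading singular vector of $B_m^{-1}$. Rescaling $\eta$ proves the estimate.

The last assertion holds because a regular step exists from every nonsingular matrix. ∎

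We can now prove the main lower bound.

**Theorem 4.7** *Let $f(x)=\|x\|^2/2$, let N1–N3 hold, and let $p_k=p$ be constant. Use T2, or use T1 and let $\epsilon\ge4r$. There is $\rho>0$, depending only on $n,r,p$, the test and the law of the noise, with the following property. For every initial pair and every gain sequence with $\sum a_k=\infty$, Algorithm SA-SR1 satisfies*

$$P\big(\|x_k-x^*\|>\rho\ \text{ for infinitely many }k\big)=1.$$

**Proof.** Let $\psi$ be the density of $W$. Changing variables to partial sums, we see that the average of $p$ copies has, at the point $X$, a density of at least

$$\int\prod_{i=1}^p\psi(X+Y_i-Y_{i-1})\,dY_1\cdots dY_{p-1},\qquad Y_0=Y_p=0.$$

Restrict the integral to $\|Y_i\|_*\le\epsilon/8$. By N2, this density is at least $e^{-Cp}$ for $\|X\|_*\le3\epsilon/4$, with $C$ independent of $p$.

Choose $R_1,R_2$ and $\rho\le1/2$ so that Lemma 4.4 applies and $\varphi_p$ is positive on the closed $2\rho$-neighborhood of the shell $R_1\le\|G\|\le R_2$. For every $\rho$-confined process we then have

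$$P\big((G_k,A_k)\in\cdot\,|\,\mathcal F_k\big)\ge\pi_0\,\mathrm{Unif}(\mathcal C),\tag{15}$$

with a constant $\pi_0>0$.

Fix $k_0$. Consider the confined process started from $B_{k_0}$, with $\xi_k=x_k1_{\{\|x_k\|\le\rho\}}$. On the event that $\|x_k\|\le\rho$ for all $k\ge k_0$, it coincides with the algorithm, whose steps then have length at most $1$. It therefore suffices to prove that, for the confined process, infinitely many of the events

$$J_k=\{a_{k+m}\|B_{k+m}^{-1}G_{k+m}\|>1\}$$

occur a.s.

The matrix does not change until the first accepted update. By (15) and Lemma 4.6, that update comes in finite time a.s. Conditioning just after it, we may assume that the initial matrix is fixed and anchored.

Put $\bar a_k=\min\{a_k,1\}$. By (15) and Lemma 4.6, for every $L$,

$$P(J_k|\mathcal F_k)\ge c_L\,\pi_0^{m+1}\,\bar a_{k+m}1_{\{\beta_k\le L\}}.\tag{16}$$

Given $\delta>0$, use Lemma 4.5 to choose $L$ with $P(\beta_k>L)\le\delta$ for all $k$. Let $\Sigma=\sum_k\bar a_{k+m}1_{\{\beta_k\le L\}}$. For every $R>0$,

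$$R\ge E[\Sigma;\Sigma\le R]\ge\sum_k\bar a_{k+m}\big(P(\Sigma\le R)-\delta\big).$$

Since $\sum\bar a_k=\infty$, this forces $P(\Sigma\le R)\le\delta$, and so $P(\Sigma<\infty)\le\delta$. By (16) and Theorem 4.1(b), infinitely many $J_k$ occur with probability at least $1-\delta$. Let $\delta\to0$. ∎

A slowly growing sample does not help either. Hoeffding's inequality, applied to the entries of $W_k$, gives a constant $c_0=c_0(n,r)>0$ such that

$$P(\|W_k\|_*>r/8)\le2n^2e^{-c_0p_k}.\tag{17}$$

**Theorem 4.8** *Let $f(x)=\|x\|^2/2$, and let N1–N3 hold with $\epsilon\ge4r$ and $\zeta\sim\mathcal N(0,\sigma^2I)$. Use T1. There is $C_*>0$, depending only on $n,r$ and the law of the noise, with the following property. If $\{a_k\}$ is nonincreasing, $\{p_k\}$ is nondecreasing and*

$$\sum_ka_ke^{-C_*p_k}=\infty,$$

*then $P(x_k\to x^*)=0$ for every initial pair.*

**Proof.** A bounded sequence $\{p_k\}$ is eventually constant, and Theorem 4.7 applies. So let $p_k\to\infty$. Choose $\rho\le1/2$ with $3\rho^2/\sigma^2<c_0$, and take $R_1=1$, $R_2=2$. Then (15) holds with $e^{-C_2p_k}$ in place of $\pi_0$, for some $C_2>0$. Put

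$$C_*=c_0+(m+1)C_2,\qquad \lambda_k=\bar a_{k+m}\,e^{-(m+1)C_2p_{k+m}}.$$

As before, it suffices to show that infinitely many $J_k$ occur for a confined process. Since $\sum e^{-C_2p_k}=\infty$, we may again assume that it is anchored. In place of (16) we have

$$P(J_k|\mathcal F_k)\ge c_K\lambda_k1_{\{\beta_k\le K\}}.\tag{18}$$

By (8) with $p=1$ and $\xi=0$, the cone $\mathcal L(B)$ occupies a fraction at least $0.7\,\Gamma/\beta(B)$ of every ball centered at zero, once $\beta(B)$ is large. On the ball of radius $\rho$, the conditional density of $G_k$ is at least $(2\pi\sigma^2)^{-n/2}e^{-3p_k\rho^2/\sigma^2}$. Hence there are $K$ and $c'>0$, independent of $k$, such that

$$P(\text{update $k$ is long}\,|\,\mathcal F_k)\ge c'e^{-3p_k\rho^2/\sigma^2}/\beta_k\qquad\text{if }\beta_k\ge K.\tag{19}$$

Call $A$ *bad* if $\|A-I\|>r/4$, and call the anchor $v$ *bad* if $\|Bv-v\|>r/4$. A short update has $\|Bs\|\le1.1+2/r$. In the notation of (7), $\|Bu\|\ge\beta(B)-1.1$, so

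$$\sin\phi\le\frac{2.2+2/r}{\beta(B)-1.1}.$$

Enlarge $K$ so that $K\ge4C_1$, and so that $\|q\|\sin\phi\le0.2r$ for short updates with $\beta(B)\ge K$. For such updates, (7) and Lemma 4.2(a) give $\|(A-B)v\|\ge0.6r$. So either $A$ or the old anchor is bad.

Let $V_k=\beta_k+C_11_{\{\text{the anchor of }B_k\text{ is bad}\}}$. By Lemma 4.2, $V_{k+1}\le V_k+2C_1$ always. Suppose that $\beta_k\ge K$. A long update decreases $V$ by at least $\beta_k/2$. If $A_k$ is not bad, a short update replaces a bad anchor by one that is not bad, so it does not increase $V$. By (17) and (19),

$$E[V_{k+1}-V_k|\mathcal F_k]\le4n^2C_1e^{-c_0p_k}-\tfrac12c'e^{-3p_k\rho^2/\sigma^2}\le-e^{-c_0p_k}$$

for all large $k$. Including the case $\beta_k<K$, and using that $\{\lambda_k\}$ is nonincreasing, we obtain

$$E[\lambda_{k+1}V_{k+1}|\mathcal F_k]\le\lambda_kV_k+(2C_1+1)\lambda_k1_{\{\beta_k<K\}}-\lambda_ke^{-c_0p_k}.$$

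By hypothesis, $\sum\lambda_ke^{-c_0p_k}=\infty$. Theorem 4.1(a) therefore gives $\sum\lambda_k1_{\{\beta_k<K\}}=\infty$ a.s. Now apply (18) and Theorem 4.1(b). ∎

## 5 Convergence results

Under T1, sufficiently small Hessian noise allows only finitely many accepted updates, whatever the directions are. We prove this with a truncated log-determinant of $B_k-Q$. The use of determinant potentials in quasi-Newton analysis is classical; see [5].

**Theorem 5.1** *Let $f(x)=\frac12x^TQx$ with $I\preceq Q\preceq r^{-1}I$. Let N1–N3 and (2) hold, and use T1. If*

$$\sum_kP(\|W_k\|_*>r/8)<\infty,$$

*then, for every initial pair, a.s. only finitely many updates are accepted and $x_k\to x^*$.*

**Proof.** *Finitely many updates.* Put $\tau=r/4$. For a symmetric matrix $X$ with eigenvalues $\mu_i$, define

$$\Pi(X)=\sum_i\log\max\{1,|\mu_i|/\tau\}\ge0.$$

By Lidskii's theorem [3], the $\ell_1$ distance between the ordered spectra of $X$ and $X'$ is at most $\|X-X'\|_*$. Hence $|\Pi(X)-\Pi(X')|\le\|X-X'\|_*/\tau$.

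For an accepted update, put $X=B-A$ and $X'=B^+-A$. Then

$$X'=X-\frac{Xss^TX}{s^TXs},\qquad X's=0.$$

As in Lemma 4.2(a), $|s^TXs|\ge0.8r$, since that bound uses only $A\succeq0.9I$.

Let $\mu'_1,\dots,\mu'_j$ be the eigenvalues of $X'$ of modulus greater than $\tau$, with orthonormal eigenvectors $u_1,\dots,u_j$. These vectors are orthogonal to $s$. By the Schur complement formula, the compression of $X$ to the span of $s,u_1,\dots,u_j$ has determinant $(s^TXs)\mu'_1\cdots\mu'_j$. Its modulus is at most the product of the $j+1$ largest singular values of $X$, and so at most $\tau^{j+1}e^{\Pi(X)}$. Thus $\Pi(X')\le\Pi(X)-\log3.2$.

If $\|A-Q\|_*\le r/8$, it follows that

$$\Pi(B^+-Q)\le\Pi(B-Q)+1-\log3.2\le\Pi(B-Q)-0.16.$$

By the Borel–Cantelli lemma, a.s. $\|W_k\|_*\le r/8$ for all large $k$. So only finitely many updates are accepted, and $B_k^{-1}$ is eventually a constant matrix $H$. By Theorem 4.1(b),

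$$P(\text{update $k$ is accepted}\,|\,\mathcal F_k)\to0\quad\text{a.s.}\tag{20}$$

*Convergence of the iterates.* We do not know that $H$ is positive definite, so we combine (20) with the ODE method [1]. By (2), the series $\sum a_kW_k$ and $\sum a_k\zeta_k$ converge a.s. Fix a sample path with all the above properties. Choose indices $k_j$ such that $\sum_{k_j\le l<k_{j+1}}a_l\to1$, and put $R_j=1+\|x_{k_j}\|$. For large $j$ and $k_j\le k\le k_{j+1}$,

$$x_k=x_{k_j}-H\sum_{l=k_j}^{k-1}a_l(Qx_l+W_lx_l+\zeta_l).$$

Gronwall's inequality gives $\|x_k\|=O(R_j)$ on this block. Hence $x_k$ differs by $o(1)$ from a sequence of total variation $O(R_j)$ on the block. Summation by parts shows that the partial sums of $a_lW_lx_l$ over the block are $o(R_j)$. A second use of Gronwall's inequality gives, uniformly on the block,

$$x_k=\exp\Big(-HQ\sum_{l=k_j}^{k-1}a_l\Big)x_{k_j}+o(R_j).\tag{21}$$

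The matrix $HQ$ is nonsingular and self-adjoint for the inner product $x^TQy$. Put $Y_j=(x_{k_j},1)$ and $T=\mathrm{diag}(e^{-HQ},1)$. By (21), the closed set $\Omega$ of limit points of $Y_j/\|Y_j\|$ is mapped into itself by $Y\mapsto TY/\|TY\|$.

Suppose that some point of $\Omega$ has a nonzero component in the negative spectral subspace of $HQ$. Iterating the map, we find that $\Omega$ contains a point $(e,0)$ with $HQe=-\mu e$ and $\mu>0$. Along a subsequence, then, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to e$. For $A=Q$, $G=Qe$ and $B=H^{-1}$ we have $s=\pm e$ and

$$|q^Ts|=(1+1/\mu)\,e^TQe>1/\mu\ge r\|Bs\|.$$

So there is $\delta>0$ such that, far along the subsequence, the update is accepted whenever $\|W_k\|\le\delta$ and $\|\zeta_k\|\le\delta\|x_k\|$. By N2 and the law of large numbers, $\inf_kP(\|W_k\|\le\delta)>0$. By Chebyshev's inequality, the conditional probability of the second event tends to one. This contradicts (20).

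Therefore the component of $x_{k_j}$ in the negative spectral subspace is $o(R_j)$. By (21), in the norm induced by $Q$,

$$\|x_{k_{j+1}}\|_Q\le\theta\|x_{k_j}\|_Q+o(R_j)$$

for some $\theta<1$. Hence $x_{k_j}\to0$, and (21) gives $x_k\to0$. ∎

Combining the two sections gives both thresholds for the safeguard of [8].

**Theorem 5.2** *Let $f(x)=\|x\|^2/2$, let N1–N3 hold, and use T1. The following statements hold for every initial pair.*

*(a) Let the sample size be constant and let (2) hold. Then $P(x_k\to x^*)=1$ if $\|W\|_*\le r/8$ a.s., and $P(x_k\to x^*)=0$ if $\epsilon\ge4r$.*

*(b) Let $\epsilon\ge4r$, let $\zeta$ be Gaussian, and let $a_k=a/(k+1+a')^\alpha$ with $a>0$, $a'\ge0$ and $1/2<\alpha<1$. There are constants $c,C>0$ such that, for nondecreasing $\{p_k\}$,*

$$P(x_k\to x^*)=\begin{cases}0&\text{if }p_k\le c\log k\text{ for all large }k,\\[2pt]1&\text{if }p_k\ge C\log k\text{ for all large }k.\end{cases}$$

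**Proof.** Part (a) follows from Theorems 5.1 and 4.7. In (b), take $c=(1-\alpha)/C_*$ and apply Theorem 4.8. Then take $C=2/c_0$ and apply (17) and Theorem 5.1. ∎

The implementation in [8] uses $p=3$, $\alpha=0.602$ and, in double precision, $r=2^{-13}$. Theorem 4.7 covers these values for $2\le n\le409$. It is consistent with the convergence theorems of [8], which assume a bound on the directions. It is also consistent with the experiments there, which use finite budgets and gradient noise independent of $x$.

Our lower bounds concern almost sure convergence, and the constants $\rho$ and $C_*$ are not explicit. We do not prove that the iterates are unbounded, or that they fail to converge in probability. The sample size needed under T2 is also left open.
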